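# Meta-Learning via PAC-Bayesian Bounds with Convex Losses: The Query Complexity of Learning a Prior from Local Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian meta-learning chooses a prior by minimizing a generalization bound. With Gibbs posteriors, the bound becomes an average of local entropies. This removes the posteriors from the objective, but leaves open how much computation the minimization takes. We determine its dependence on the dimension $d$ for arbitrary nonnegative convex losses, with no Lipschitz, smoothness or margin assumption. If the minimum of the objective is at most $R$, the best prior mean can be learned with $\sqrt d\cdot\mathrm{poly}(R,\ln d)$ subgradient queries at fixed accuracy and regularization, whatever the number of tasks. Conversely, $\Omega(\sqrt d)$ queries are necessary even when $R$ is constant. Dividing the prior's standard deviation by $1+\epsilon$ increases the objective by a factor of at most $(1+\epsilon)^2$ and replaces $\sqrt d$ by $1/\epsilon$. The same budgets suffice to sample a Gibbs posterior and to evaluate its local entropy.

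## 1 Introduction

A meta-learner uses a collection of related tasks to build a prior from which a new task can be learned with little data. PAC-Bayesian theory bounds the error of such a prior on future tasks, and the bound can serve as a training objective [Pentina and Lampert, 2014; Amit and Meir, 2018]. Originally this objective contains one posterior per task. Substituting the optimal Gibbs posteriors leaves a function of the prior alone [Rothfuss *et al.*, 2021]. For Gaussian priors, Liu *et al.* [2024] identify this function with local entropy and optimize it by Langevin sampling. They ask for priors that make both the guarantee tighter and the optimization simpler.

Two obstacles separate this closed form from a provably efficient method. (1) General samplers pay for a high power of the dimension or for the regularity of the loss, although neither appears in the local-entropy objective. (2) The gradient of local entropy is a posterior mean, and even a perfect posterior sample estimates it with variance close to $d$. This leads to our question: *how much computation does it take to learn the prior, and does a good generalization bound make that computation cheap?*

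We answer it for convex losses. Up to factors polynomial in the value of the objective, the cost is $\sqrt d$, and a slight narrowing of the prior reduces the dependence on $d$ to logarithmic factors.

**Contributions.**

- We compute local entropy, its gradient and a Gibbs sample with $\sqrt d\cdot\mathrm{poly}(R,\ln d)$ queries, where $R$ bounds the negative local entropy (Section 3.1).
- We minimize the meta-learning objective within the same budget, and give an approximation scheme whose query count is polylogarithmic in $d$ (Section 3.2).
- We prove that the factor $\sqrt d$ is optimal among all randomized algorithms (Section 3.3).
- We introduce a gradient estimator that averages boundary normals along one Markov chain, and bound its variance through local entropy (Section 4).

### 1.1 Related Work

Statistical guarantees for meta-learned Gibbs priors are given by Rothfuss *et al.* [2021], Riou *et al.* [2023] and Liu *et al.* [2024]. Local entropy was used for training by Chaudhari *et al.* [2017] and linked to PAC-Bayesian priors by Dziugaite and Roy [2018]. These works do not bound the cost of reaching the optimal prior. Efficient convex meta-learners such as that of Denevi *et al.* [2019] optimize a different objective and assume Lipschitz losses.

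The closest algorithms come from log-concave sampling. For a convex body containing a unit ball, Cousins and Vempala [2018] compute the Gaussian measure with $\tilde O(d^3)$ queries, and Kook and Vempala [2025] sample the restricted Gaussian with $\tilde O(d^{2.5})$. See Liu *et al.* [2026] for recent work on rounding. These bounds use only membership queries and do not depend on $R$. Ours uses separating hyperplanes and is smaller when $R$ is below a small power of $d$. Dimension-free rates are known for Lipschitz potentials [Gopi *et al.*, 2022; Fan *et al.*, 2023; arXiv:2612.35381]. Importance sampling needs no regularity, but its cost is exponential in the KL divergence [Chatterjee and Diaconis, 2018].

Our proofs borrow shallow cuts [Grötschel *et al.*, 1988], gauge penalties [Applegate and Kannan, 1991], the proximal sampler [Lee *et al.*, 2021; Chen *et al.*, 2022], and a matrix inequality of Atkinson *et al.* [1960]. The variance bound combines the variational formula of Kipnis and Varadhan [1986] with Gaussian localization, in the spirit of Eldan [2013] and Klartag and Lehec [2022]. The lower bound plants a direction in the random polytope of Nazarov [2003], which Chen *et al.* [2025] used for convexity testing.

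## 2 Preliminaries: PAC-Bayesian Framework

**Background.** We observe $n$ i.i.d. tasks with $m$ examples each. Hypotheses are vectors $w\in\mathbb R^d$. The evaluation loss lies in $[0,1]$ and is bounded above by a convex surrogate. Let $f_i:\mathbb R^d\to[0,\infty]$ be $\beta$ times the empirical surrogate risk of task $i$. Infinite values encode hard constraints. The *negative local entropy* of $f$ is

$$\Lambda_\sigma(v;f)=-\ln\mathbb E_{w\sim\mathcal N(v,\sigma^2I)}e^{-f(w)}=\min_Q\big\{\mathbb E_Qf+\mathrm{KL}(Q\|\mathcal N(v,\sigma^2I))\big\}.\tag{1}$$

The minimizer is the Gibbs posterior, proportional to $e^{-f}\mathcal N(v,\sigma^2I)$. We omit $f$ when it is clear.

**PAC-Bayesian bounds.** The following bound motivates our objective.

**Theorem 1** ([Liu *et al.*, 2024, Theorem 2], for Gibbs base learners). *Fix $\lambda_t,\lambda_e\in(0,2)$, $\sigma>0$ and a hyper-prior $\mathcal P$. Put $\beta=m\lambda_t$, $a=(1-\lambda_t/2)(1-\lambda_e/2)$ and $b=\lambda_e(1-\lambda_e/2)$. With probability at least $1-\delta$, the transfer error of every hyper-posterior $\mathcal Q$ is at most*

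$$\frac{\frac1n\sum_i\mathbb E_{v\sim\mathcal Q}\Lambda_\sigma(v;f_i)+\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(2n/\delta)}{a\beta}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(2/\delta)}{nb}.$$

Take $\mathcal P$ to be a centered isotropic Gaussian and $\mathcal Q=\mathcal N(\nu,\tau^2I)$. The bound is then a nonnegative constant plus $J_\sigma(\nu)/(a\beta)$, where

$$J_\sigma(\nu)=\frac1n\sum_{i=1}^n\mathbb E_{v\sim\mathcal N(\nu,\tau^2I)}\Lambda_\sigma(v;f_i)+\frac\lambda2|\nu|^2\tag{2}$$

for some $\lambda>0$. This is the training objective of Liu *et al.* [2024].

**Oracle model.** A query to $f$ at $w$ returns $f(w)$ and a subgradient. If $f(w)=\infty$, it returns a hyperplane separating $w$ from the domain instead. We use real arithmetic and exact Gaussian draws. Units are chosen so that the prior in use has $\sigma=1$. For $\epsilon\in[0,1]$, write

$$D=\min\{\sqrt d,\ 1/\epsilon\}.$$

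## 3 Complexity Bounds for Meta-Learning

This section states our results, first for one task and then for the prior. The proofs are in the appendices. Each algorithm is given the parameters in its statement and uses $d\cdot\mathrm{poly}$ arithmetic operations per query, with the same arguments in the polynomial.

### 3.1 Computing Local Entropy and Its Gradient

**Theorem 2** (Cost of local entropy). *Let $f\ge0$ be convex, $R\ge1$, $\epsilon\in[0,1]$ and $\zeta\in(0,1/2)$. Suppose that $\Lambda_{1+\epsilon}(v)\le R$. With $D\cdot\mathrm{poly}(R,1/\zeta,\ln d)$ queries one can:*

1. *sample within total variation $\zeta$ of the Gibbs posterior for the prior $\mathcal N(v,I)$;*
2. *estimate $\nabla\Lambda_1(v)$ within Euclidean distance $\zeta$, with probability at least $1-\zeta$;*
3. *estimate $\Lambda_1(v)$ within $\zeta$, with probability at least $1-\zeta$.*

**Remark.** *At $\epsilon=0$, the only hypothesis besides convexity is a bound on the quantity being computed. Convexity cannot simply be dropped: a loss that vanishes on a hidden interval of Gaussian measure $e^{-R}$ and equals $2R$ elsewhere takes $e^{\Omega(R)}$ queries to sample.*

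### 3.2 Learning the Prior

**Theorem 3** (Cost of meta-learning). *Let $f_1,\dots,f_n\ge0$ be convex, and suppose that $\min J_{1+\epsilon}\le R$, with $R,\epsilon,\zeta$ as above. With*

$$D\cdot\mathrm{poly}(R,1/\lambda,1/\zeta,\ln d)$$

*queries in total, one can find $\hat\nu$ with $\mathbb EJ_1(\hat\nu)\le\min J_1+\zeta$. The budget does not depend on $n$ or $\tau$.*

**Corollary 4** (Approximation scheme). *Suppose that $\min J_\sigma\le R$, and let $\sigma'=\sigma/(1+\epsilon)$ with $\epsilon\in(0,1]$. With $\epsilon^{-1}\mathrm{poly}(R,1/(\lambda\sigma^2),1/\zeta,\ln d)$ queries, one can find $\hat\nu$ with*

$$\mathbb EJ_{\sigma'}(\hat\nu)\le(1+\epsilon)^2\min J_\sigma+\zeta.$$

**Remark.** *The bound of Theorem 1 is below one only if $J_\sigma\le2m$. Hence $R=2m$ is valid whenever a non-vacuous bound of this form exists.*

### 3.3 A Matching Lower Bound

**Theorem 5** (Necessity of $D$). *There are absolute constants $c,C,\lambda>0$ with the following property. Let $\tau,\epsilon\in[0,1]$ and $D\ge C$. For every randomized algorithm making at most $cD$ queries, there is a convex $f\ge0$, shared by all tasks, such that $J_{1+\epsilon}(0)\le C$ and*

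$$\mathbb P\big(J_1(\hat\nu)>\min J_1+1\big)\ge1/2.$$

*Likewise, no such algorithm estimates $\nabla\Lambda_1(0)$ within $c$, with probability $1/2$, for all convex $f\geq 0$ with $\Lambda_{1+\epsilon}(0)\le C$.*

**Remark.** *Theorems 2(2) and 3 are therefore optimal in $d$ and $\epsilon$, up to logarithmic factors. When $\Lambda_1(0)$ is constant, rejection sampling gives an exact posterior sample in $O(1)$ expected queries. Computing the meta-gradient is thus polynomially harder than sampling the posterior. We do not claim that $D$ is optimal for sampling.*

## 4 PAC-Bayesian Meta-Learning Algorithm

The outer loop is projected stochastic gradient descent on Eq. (2). Its main subroutine estimates a posterior mean. After adding an epigraph coordinate, this is the Gaussian centroid of a convex set $K$.

**Sampling.** A cutting-plane routine finds a center $\mu$ of $K$. Let $N$ be the gauge of $K$ about $\mu$. We soften the constraint $N(x)\le1$ to $N(x)\le1+\kappa t$, where $t$ is one more Gaussian coordinate. We then run a Gibbs sampler whose steps have variance $\eta$ of order $1/D$, up to polynomial factors. Each step must sample a local convex set. We show that this set almost always keeps substantial Gaussian measure after being shrunk by a constant factor, which makes the step cheap.

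**Gradient Estimation.** The local mean shift is estimated from the sample itself in a few directions, and from a boundary normal in all others. This avoids the variance $d$ of the sample. Independent runs would cost $D^2$ in total, so we average along a single trajectory instead.

**Algorithm.** Algorithm 1 summarizes the subroutine. Its parameters are set in Appendix C.

> **Algorithm 1** Gaussian centroid of $K$
>
> **Step**$(\kappa)$: draw $v\sim\mathcal N((1-\eta)x,\eta(1-\eta)I)$. Draw a standard Gaussian $(z,t)$ conditioned on $N(v+\sqrt\eta z)\le1+\kappa t$, using Lemma 9. Set $x\leftarrow v+\sqrt\eta z$.
>
> 1. Round $K$ by Lemma 8, and draw $x\sim\mathcal N(0,I)$.
> 2. Halve $\kappa$ from a large value down to $\eta$, running $\lceil L^2/\eta\rceil$ steps at each value.
> 3. For $k=1,\dots,T$, run Step$(\eta)$ and compute $\hat u_k$ by Eq. (5).
> 4. Return $(T\sqrt\eta)^{-1}\sum_k\hat u_k$.

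## 5 Conclusion

For convex losses, local entropy controls the cost of learning a prior as well as its generalization. The remaining dependence on dimension is $\sqrt d$ at a fixed prior variance, and polylogarithmic if the variance may shrink slightly. Our polynomials in $R$ and $1/\zeta$ have large degrees, so the results are complexity guarantees and not yet a practical method. Finding the optimal degrees remains open.

## A Gaussian Preliminaries

Throughout, $\gamma$ is standard Gaussian measure and $\bar\Phi$ is the normal tail function. We write $\gamma_K$ for $\gamma$ conditioned on $K$, and $\mathrm{cen}(K)$ for its mean. Absolute constants $C,c$ may change between occurrences. A separation oracle either confirms $x\in K$ or returns $p\ne0$ with $\langle p,x'-x\rangle\le0$ for all $x'\in K$. Every routine is stopped if it exceeds its budget.

We use the following published facts.

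- **(F1)** Marginals of log-concave functions are log-concave [Prékopa, 1973].
- **(F2)** If $h$ is $G$-Lipschitz, then $\mathbb E_\gamma e^{h-\mathbb E_\gamma h}\le e^{G^2/2}$. Also, $\gamma(A)\,\gamma\{\mathrm{dist}(\cdot,A)\ge t\}\le e^{-t^2/4}$ [Ledoux, 2001].
- **(F3)** If $\pi\propto e^{-f}\mathcal N(v,\sigma^2I)$ with $f$ convex, then $\mathrm{Var}_\pi\psi\le\sigma^2\mathbb E_\pi|\nabla\psi|^2$. The corresponding log-Sobolev inequality holds, and centered unit linear functionals are $\sigma^2$-subgaussian [Bakry *et al.*, 2014].
- **(F4)** For such a $\pi$ with $\sigma=1$, the proximal sampler draws $y\sim\mathcal N(x,\eta I)$ and then redraws $x$ from the density proportional to $\pi(x)e^{-|x-y|^2/2\eta}$. Each step divides $\mathrm{KL}(\cdot\|\pi)$ by at least $(1+\eta)^2$ [Chen *et al.*, 2022, Theorem 3].

**Lemma 6.** *Let $f\ge0$, and let $\bar w$ be the mean of its Gibbs posterior.*

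*(a) $\nabla\Lambda_\sigma(v)=(v-\bar w)/\sigma^2$ and $|\nabla\Lambda_\sigma|^2\le2\Lambda_\sigma/\sigma^2$.*

*(b) If $f$ is convex, then $\Lambda_\sigma$ is convex and $\Lambda_{a\sigma}\le a^{-2}\Lambda_\sigma$ for $0<a\le1$. In particular, $\gamma(sK)\ge\gamma(K)^{s^2}$ for convex $K$ and $s\ge1$.*

*(c) $\gamma(A+u)\ge\gamma(A)^2e^{-|u|^2}$ for every measurable $A$.*

*Proof.* For the Gibbs posterior $Q$,

$$\Lambda_\sigma(v)=\mathbb E_Qf+\mathrm{KL}(Q\|\mathcal N(\bar w,\sigma^2I))+|\bar w-v|^2/2\sigma^2.$$

Differentiating Eq. (1) and dropping the first two terms above gives (a). Convexity in (b) is (F1). Next, contract $Q$ about $\bar w$ by the factor $a$, and replace $\sigma$ by $a\sigma$. The first term does not increase, by Jensen's inequality. The second is unchanged, and the third is multiplied by $a^{-2}$. This proves (b). Part (c) is Cauchy–Schwarz with the Gaussian likelihood ratio. ∎

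**Lemma 7** (Stability). *Let $K$ be convex. The function $\Psi(s,u)=\ln\gamma(sK+u)$ is concave on $s>0$. Suppose that $\Psi\ge-L$ whenever $|s-1|\le\epsilon/2$ and $|u|\le1$. If $0<\omega\le1$, $|s-1|\le\omega\epsilon/2$ and $|u|\le\omega$, then*

$$|\Psi(s,u)-\Psi(1,0)|\le\omega L,\qquad|\mathrm{cen}(sK+u)-\mathrm{cen}(K)|\le2\sqrt{\omega L}.$$

*Proof.* Concavity follows from (F1). Extend the segment from $(1,0)$ to $(s,u)$ by the factor $1/\omega$ in both directions. Along it, $\Psi\in[-L,0]$. Hence $\Psi(s,u)\ge\Psi(1,0)-\omega L$, and a supporting plane at $(1,0)$ has value at most $\Psi(1,0)+\omega L$ at $(s,u)$. This gives the first claim.

The slope of that plane in $u$ is $-\mathrm{cen}(K)$. Together with Jensen's inequality, this gives, for every vector $e$,

$$\Psi(s,u)-\langle\mathrm{cen}(sK+u),e\rangle-|e|^2/2\le\Psi(s,u+e)\le\Psi(1,0)+\omega L-\langle\mathrm{cen}(K),e\rangle.$$

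Take $e=\mathrm{cen}(K)-\mathrm{cen}(sK+u)$. ∎

## B Rounding and Local Sampling

In this appendix $\ell\ge C\ln(2d)$, and $K$ is a convex set with a separation oracle.

**Lemma 8** (Rounding). *Suppose that $\gamma(K)\ge e^{-\ell}$, and put $\alpha=1/(1024\ell)$. With $O(\ell^3)$ queries one can find $\mu$, $\Sigma$ and a subspace $W$ of dimension $O(\ell^2)$ such that, with probability at least $1-e^{-\ell}$:*

1. *$\mu\in W$, $|\mu|\le4\sqrt\ell$, $\Sigma$ is the identity on $W^\perp$, and $e^{-8\ell}I\preceq\Sigma\preceq I$;*
2. *$K$ contains $\mu+\alpha\Sigma^{1/2}e$ for all $|e|\le1$;*
3. *the density $r=d\mathcal N(\mu,\Sigma)/d\gamma$ satisfies $\gamma(K\cap\{r<1\})\le e^{-3\ell}$.*

*Proof.* Set $S=\sqrt{32\ell}$, $b=1/(4S^2)$, $\rho=1/(16S)$ and $\gamma_0=\gamma$. In round $i$, write $\gamma_i=\mathcal N(\mu_i,\Sigma_i)$, and query $\lceil20\ell\rceil$ independent points $y=\mu_i+\alpha\Sigma_i^{1/2}z$ with $z\sim\gamma$. If all lie in $K$, output $(\mu_i,\Sigma_i)$. Otherwise take a rejected point $y$ with separator $p$, and put

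$$s_i(x)=\langle p,\mu_i-x\rangle/|\Sigma_i^{1/2}p|.$$

Abort if $s_i(y)<-\rho$. Otherwise continue with $\gamma_{i+1}\propto e^{-b(s_i-S)^2/2}\gamma_i$, a rank-one Gaussian update. Let $W$ be the span of the separators used.

*Progress.* Under $\gamma_i$, the variable $s_i$ is standard normal. When an update occurs, $s_i\ge-\rho$ on $K$. Wherever $-\rho\le s_i\le S$,

$$\ln\frac{d\gamma_{i+1}}{d\gamma_i}=\frac{\ln(1+b)}2+\frac{bS^2}{2(1+b)}-\frac b2(s_i-S)^2\ge\frac b2\Big(1-\frac b2-bS^2-2S\rho-\rho^2\Big)\ge\frac b4.$$

So $d\gamma_i/d\gamma\ge e^{ib/4}$ on $K^i=\{x\in K:s_j(x)\le S\text{ for all }j<i\}$. Consequently,

$$\gamma(K^i\setminus K^{i+1})\le\gamma_i(s_i>S)\le e^{-16\ell}.$$

For $i\le1024\ell^2+1$, this gives $\gamma(K\setminus K^i)\le e^{-3\ell}$ and $\gamma(K^i)\ge e^{-2\ell}$. Since $1\ge\gamma_i(K^i)\ge e^{ib/4-2\ell}$, at most $1024\ell^2$ updates occur. This proves item 3. It also gives $\det\Sigma^{-1}\le(1+b)^{1024\ell^2}\le e^{8\ell}$.

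To bound $\mu\neq0$, split $\{r\ge1\}$ by the hyperplane bisecting $0$ and $\mu$. On the side of $\mu$, use the tail of $\gamma$. On the other side, use $\gamma\le\mathcal N(\mu,\Sigma)$ and $\Sigma\preceq I$. This yields $e^{-2\ell}\le\gamma(r\ge1)\le e^{-|\mu|^2/8}$. The rest of item 1 follows from the form of the updates.

*Failure.* Let $K'=\Sigma_i^{-1/2}(K-\mu_i)$, so that $\gamma(K')\ge e^{-2\ell}$. An abort gives a unit vector $e$ with $\alpha\langle e,z\rangle>\rho$ and $K'\subseteq\{x:\langle e,x\rangle\le\alpha\langle e,z\rangle\}$. Then $\mathrm{dist}(z,K')\ge\rho/(2\alpha)=S$. By (F2), this has probability at most $e^{-6\ell}$ per point.

If item 2 fails in a round, then $K'$ lies in a halfspace $\{\langle e,x\rangle\le\alpha\}$. That round stops with probability at most $0.85^{20\ell}\le e^{-3\ell}$. A union bound finishes the proof. ∎

After rounding, define $K_s=\mu+s(K-\mu)$ and the gauge $N(x)=\inf\{s>0:x\in K_s\}$. It is convex and positively homogeneous about $\mu$. By item 2,

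$$|N(x)-N(x')|\le\alpha^{-1}|\Sigma^{-1/2}(x-x')|\le G_0|x-x'|,\qquad G_0=e^{5\ell}.\tag{3}$$

**Precision.** Let $\xi=e^{-\ell^2}$. At a point with $|x|\le1/\xi$, bisection brackets $N(x)$ in an interval $[s_-,s_-+\xi]$ using $O(\ell^2)$ queries. All our evaluation points satisfy this norm bound except with probability at most $\xi$, by Gaussian tails.

Normalize the separator $p$ at $\mu+(x-\mu)/s_-$ so that $\langle p,x-\mu\rangle=s_-$, taking $p=0$ if $s_-=0$. Then $\langle p,\cdot-\mu\rangle\le N$. For a unit vector $e$ and $t>0$, both $\langle p,e\rangle$ and $\partial_eN(x)$ lie in

$$\Big[\frac{N(x)-N(x-te)-\xi}t,\ \frac{N(x+te)-N(x)+\xi}t\Big].$$

The function $t\mapsto\mathbb E_\gamma N(x+te)$ has second derivative at most $G_0$. So this interval has mean length at most $G_0t+2\xi/t$, and $\mathbb E_\gamma|p-\nabla N|\le3d\sqrt{G_0\xi}$.

Also, $\gamma\{|N-s|\le\xi\}\le C\xi(\sqrt d+|\mu|)$ for $s\ge1/2$, because the homothety taking $K_{s-\xi}$ to $K_{s+\xi}$ moves $\gamma$ by at most this much in total variation. Under $\gamma_K$, these errors grow by at most $e^\ell$ and remain below $e^{-\ell^2/3}$. They are far below every tolerance used later, so we treat $N$ and $\nabla N$ as exact.

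**Lemma 9** (Sampling with constant slack). *Suppose that $\gamma(K/a)\ge e^{-\ell/4}$ for some $a\in[3/2,2]$. Then $\mathrm{poly}(\ell)$ queries suffice to sample within total variation $2e^{-\ell}$ of $\gamma_K$.*

*Proof.* Lemma 6(b) gives $\gamma(K)\ge e^{-\ell}$, so we can round $K$. Lemma 6(c) then gives $\gamma(K_{1/a})\ge e^{-5\ell}$. Since $s\mapsto\ln\gamma(K_s)$ is concave, $\gamma(K_s)\le e^{15\ell(s-1)}\gamma(K)$ for $s\ge1$. For $h=30\ell(N-1)_+$, it follows that

$$\int e^{-h}d\gamma=\int_1^\infty30\ell\,e^{-30\ell(s-1)}\gamma(K_s)\,ds\le2\gamma(K).$$

With $\theta=1/\ell$, Hölder's inequality gives $\int e^{-h}r^\theta d\gamma\le(2\gamma(K))^{1-\theta}\le2e\gamma(K)$.

Draw $x$ from the law proportional to $e^{-h}r^\theta\gamma$. Accept it with probability $r(x)^{-\theta}$ if $x\in K\cap\{r\ge1\}$, and reject it otherwise. The acceptance probability is at least $1/6$, and the accepted law is within $e^{-2\ell}$ of $\gamma_K$. Thus $O(\ell)$ proposals suffice.

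It remains to generate proposals. The measure $r^\theta\gamma$ is proportional to a Gaussian with precision $(1-\theta)I+\theta\Sigma^{-1}$. Change coordinates to make this Gaussian standard. By Eq. (3), $h$ is then $G$-Lipschitz with $G=C\ell^{5/2}$.

Put $k=\lceil10\ell\rceil$ and $\eta=1/(6kG^2)$. Run $\lceil k/\eta\rceil$ proximal steps from the standard Gaussian. By (F2), the initial KL divergence is at most $G^2/2$. By (F4), the final one is at most $G^2e^{-k}$.

Each step must sample a law proportional to $e^{-h}q$, where $q$ is Gaussian with covariance at most $\eta I$. We use the paired rejection rule of Gopi *et al.* [2022] and Fan *et al.* [2023]. Draw $x,x'\sim q$, put $\Delta=h(x')-h(x)$, and accept $x$ with probability $\min\{1,e^\Delta/2\}$. Try at most $k$ pairs.

Without the minimum, the accepted measure would be proportional to the target and have mass at least $1/2$. By (F2), the minimum removes mass at most

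$$\mathbb E(e^\Delta/2)^k\le2^{-k}e^{k^2\eta G^2}\le e^{-k/2}.$$

All $k$ trials fail with probability at most $0.6^k$. Each step therefore has error at most $3e^{-k/2}$. Summing the errors proves the lemma. ∎

## C Proof of Theorem 2

We first treat convex sets.

**Proposition 10.** *Let $K$ be convex with a separation oracle. Suppose that $\gamma(K/(1+\epsilon))\ge e^{-R}$, where $1/(4\sqrt d)\le\epsilon\le1$. With $\epsilon^{-1}\mathrm{poly}(R,1/\zeta,\ln d)$ queries, one can sample within total variation $\zeta$ of $\gamma_K$. Within the same budget, one can estimate $\mathrm{cen}(K)$ and $\ln\gamma(K)$ within $\zeta$, with probability at least $1-\zeta$.*

Set

$$L=C\big(R+\ln(2d/\zeta)\big),\qquad\ell=L^3,\qquad\theta=1/\ell,\qquad\omega=\zeta^2/L^2.$$

Let $\eta=2^{-j_*}$ be the largest power of two not exceeding $\omega\epsilon/L^2$. By Lemma 6(b,c), the hypothesis of Lemma 7 holds.

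Call a quantity *negligible* if it is at most $e^{-L^2/4}$. Algorithm 1 makes fewer than $e^L$ steps, so negligible errors can be summed over all of them. Round $K$ with parameter $L$, and condition on success.

For $\kappa\ge\eta$ and a standard normal $t$, define

$$F_\kappa(x)=\mathbb P(N(x)\le1+\kappa t)=\bar\Phi\big((N(x)-1)/\kappa\big),\qquad\pi_\kappa\propto F_\kappa\gamma.$$

The function $F_\kappa$ is log-concave, and $\int F_\kappa\,d\gamma\ge e^{-L}/2$. Step$(\kappa)$ is the proximal sampler for $\pi_\kappa$ with step size $\eta/(1-\eta)$. It requires a Gaussian sample from

$$B_v=\{(z,t):1+\kappa t>0,\ v+\sqrt\eta z\in K_{1+\kappa t}\}.$$

This set is an affine preimage of the cone over $K-\mu$. It is therefore convex, and one query to $K$ implements its separation oracle.

### C.1 Local Problems Have Constant Slack

**Lemma 11.** *At stationarity, $B_v$ satisfies the hypothesis of Lemma 9 except with probability $2e^{L-\ell/30}$.*

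*Proof.* Write $F=F_\kappa$ and $\rho=\sqrt{1-\eta}$. Let $UF(y)=\mathbb EF(\rho y+\sqrt\eta z)$. This operator has a symmetric kernel $k$ with respect to $\gamma$. At stationarity, $y=v/\rho$ has law proportional to $(UF)\gamma$.

We first show that, for every measurable set $E$,

$$\langle\mathbf 1_E,UF\rangle_\gamma^3\le\langle\mathbf 1_E,U^3F\rangle_\gamma.\tag{4}$$

Let $V(x,y)=F(x)k(x,y)\mathbf 1_E(y)$, with marginals $V_1(x)\le U\mathbf 1_E(x)$ and $V_2(y)\le UF(y)$. Hölder's inequality gives

$$\Big(\int V\Big)^3\le\int VV_1V_2\cdot\int\frac V{V_1}\cdot\int\frac V{V_2}.$$

The last two integrals are at most one. The first is at most $\langle\mathbf 1_E,U^3F\rangle_\gamma$, which proves Eq. (4).

Taking $E=\{U^3F<e^{-\ell/10}\}$ shows that $y\in E$ has probability at most $2e^{L-\ell/30}$.

Now fix $y\notin E$. By monotonicity in $t$, the set

$$B'=\{(z,t):t\ge0,\ N(\rho^3y+\sqrt{1-\rho^6}\,z)<1+\kappa t\}$$

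has measure at least $e^{-\ell/10}/2$. Put $q=\rho^{-2}$ and $a=q\sqrt{(1-\rho^6)/\eta}$. Then $q\le1+2\eta$ and $\sqrt3\le a\le2$.

Dilating the argument of $N$ about $\mu$ by $q$ multiplies $N$ by $q$. Since $q\le a$, this gives

$$B_v\supseteq aB'+\Big(-\frac{(q-1)\mu}{\sqrt\eta},\ \frac{q-1}\kappa\Big).$$

The translation has norm at most $8\sqrt{\eta L}+2\le3$. Lemma 6(c) yields $\gamma(B_v/a)\ge e^{-\ell/5-9}/4\ge e^{-\ell/4}$. ∎

### C.2 Sampling

Call a law *warm* for $\pi_\kappa$ if it is at most $e^{4L^2}\pi_\kappa$. Exact steps preserve warmness. From a warm law, each implemented step therefore has negligible error, by Lemmas 9 and 11. By (F4), $\lceil L^2/\eta\rceil$ exact steps bring the law within negligible distance of $\pi_\kappa$.

The event $N>1+2\kappa L$ has negligible probability under $\pi_{2\kappa}$. Outside it, $F_\kappa\ge\bar\Phi(2L)\ge e^{-3L^2}$. Thus $\pi_{2\kappa}$ is within negligible distance of a law that is warm for $\pi_\kappa$. By Eq. (3), the same is true of $\gamma$ when $\kappa\ge e^{7L}$. Hence $O(L)$ halvings produce a sample from $\pi_\eta$, up to a sum of negligible errors.

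Finally, $\pi_\eta$ is a mixture of the laws $\gamma_{K_{1+\eta t}}$, with negligible weight on $|t|>L$. For $|t|\le L$, the sets $K_{1+\eta t}$ and $K$ are nested, and their measures differ by a factor of at most $e^{\omega L}$ by Lemma 7. The two conditioned laws are therefore within $\omega L$ in total variation. This proves the sampling claim.

### C.3 An Unbiased Local Estimator

Let $s$ be uniform on $[1-\theta,1]$. For a convex set $A$ of positive measure, define

$$u(A)=\frac1{\gamma(A)}\,\mathbb E_s\Big[s\int_{sA}z\,d\gamma(z)\Big].$$

Suppose that $\gamma(A)\ge e^{-\ell}$ and that $A$ has been successfully rounded with parameter $\ell$. Denote its center and gauge by $\mu_A$ and $N_A$, and the projection onto its subspace $W$ by $\Pi$. Put

$$w_s(y)=\exp\big((1-s)\langle\mu_A,y\rangle-(1-s)^2|\mu_A|^2/2\big).$$

For $y\sim\gamma_A$, write $q=N_A(y)$ and define

$$\hat u=s\,w_s(y)\mathbf 1_{q\le s}\big(\Pi y-(1-s)\mu_A\big)-\theta^{-1}q\,w_q(y)\mathbf 1_{q>1-\theta}\,\Pi^\perp\nabla N_A(y).\tag{5}$$

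**Lemma 12.** *We have $\mathbb E\hat u=u(A)$ and $\mathbb E|\hat u|^2\le\mathrm{poly}(\ell)$.*

*Proof.* Substituting $y=z+(1-s)\mu_A$ gives

$$\int_{sA}z\,d\gamma(z)=\int\mathbf 1_{N_A(y)\le s}\,w_s(y)\big(y-(1-s)\mu_A\big)\,d\gamma(y).$$

Since $\mu_A\in W$, the first term of Eq. (5) has mean $\Pi u(A)$.

The remaining component of $\gamma(A)u(A)$ is $\int\Pi^\perp y\,\Theta(y)\,d\gamma$, where $\Theta(y)=\mathbb E_s[s\,w_s(y)\mathbf 1_{N_A(y)\le s}]$ is locally Lipschitz. Gaussian integration by parts turns it into $\int\Pi^\perp\nabla\Theta\,d\gamma$. As $w_s$ depends only on $\Pi y$, the gradient $\Pi^\perp\nabla\Theta$ equals the second term of Eq. (5) on $A$ and vanishes outside $A$, almost everywhere.

For the second moment, Eq. (3) gives $|\Pi^\perp\nabla N_A|\le1024\ell$. Both weights are at most $e^{\theta|\langle\mu_A,y\rangle|}$ wherever they are used. Also, $|\mathrm{cen}(A)|\le\sqrt{2\ell}$ and $|\mu_A|\le4\sqrt\ell$. By (F3), the weights have bounded fourth moments, and $\mathbb E|\Pi y|^4\le\mathrm{poly}(\ell)$. Cauchy–Schwarz finishes the proof. ∎

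From now on, $F=F_\eta$ and $Z=\int F\,d\gamma$. By Section C.2, we may couple the algorithm with an exact stationary chain.

Given $(v,t)$ in one step, $z$ has law $\gamma_A$ with $A=(K_{1+\eta t}-v)/\sqrt\eta$. The algorithm rounds $A$ using fresh randomness and evaluates Eq. (5) at $y=z$. Since $\mathbb E[1/\gamma(A)]\le1/Z$, the event that $\gamma(A)<e^{-\ell}$ or that rounding fails is negligible. On this event we replace $\hat u$ by $u(A)$, for the analysis only.

We will use the following consequence of Lemma 6(a,b). If $\sigma\le\sigma'\le\sigma/(1-\theta)$, then for every convex nonnegative loss,

$$|\nabla e^{-\Lambda_{\sigma'}}|\le\frac{\sqrt{2\Lambda_{\sigma'}}}{\sigma}e^{-\Lambda_{\sigma'}}\le\frac{\sqrt\ell}\sigma e^{-(1-\theta)\Lambda_{\sigma'}}\le\frac{\sqrt\ell}\sigma e^{-(1-3\theta)\Lambda_\sigma}.\tag{6}$$

In particular, $|u(A)|^2\le\ell\,\gamma(A)^{-6\theta}$, whose mean is at most $\ell Z^{-6\theta}\le2\ell$. The modified estimator therefore has second moment $\mathrm{poly}(\ell)$. Averaging over $t$ gives

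$$\mathbb E[\hat u/\sqrt\eta\mid v]=g(v):=\frac{\nabla_v\,\mathbb E_{s,z}F(v+\sqrt\eta z/s)}{\mathbb E_zF(v+\sqrt\eta z)},\tag{7}$$

where $z\sim\gamma$ on the right.

### C.4 Bias and Variance

Put $\sigma_j^2=2^j\eta$ for $0\le j\le j_*$. Let $x$ be the endpoint of a standard Brownian motion on $[0,1]$, and let $v_j$ be its position at time $1-\sigma_j^2$. Reweight their joint law by $F(x)/Z$. The sequence $0=v_{j_*},\dots,v_0,x$ remains Markov, and $(v_0,x)$ has the stationary law of the sampler.

Define

$$Z_j(v)=\mathbb E_zF(v+\sigma_jz),\qquad Z_{j,s}(v)=\mathbb E_zF(v+\sigma_{j,s}z),\qquad\sigma_{j,s}^2=\sigma_j^2+\eta(s^{-2}-1).$$

By Eq. (7),

$$g_j:=\mathbb E[g(v_0)\mid v_j]=\mathbb E_s\nabla Z_{j,s}(v_j)/Z_j(v_j).$$

We have $\sigma_j\le\sigma_{j,s}\le\sigma_j/s$ and $\mathbb E[1/Z_j(v_j)]=1/Z$. Thus Eq. (6) and Jensen's inequality give

$$\|g_j\|_{L^2}\le\sqrt{2\ell}/\sigma_j.\tag{8}$$

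**Bias.** At $j=j_*$, write $\varsigma=\sigma_{j_*,s}\in[1,1+\eta]$. With $t$ standard normal and $K_q=\emptyset$ for $q\le0$,

$$\mathbb Eg=\mathbb E_{s,t}\Big[\frac1{Z\varsigma}\int_{K_{1+\eta t}/\varsigma}z\,d\gamma(z)\Big].$$

The contribution of $|t|>L$ is negligible, since each integral has norm at most one. For $|t|\le L$, Lemma 7 applies to $K_{1+\eta t}/\varsigma$. It also gives $Z=(1+O(\omega L))\gamma(K)$. Since $|\mathrm{cen}(K)|\le\sqrt{2L}$,

$$|\mathbb Eg-\mathrm{cen}(K)|\le C(\omega L^{3/2}+\sqrt{\omega L})\le\zeta/4.\tag{9}$$

**Variance.** The successive values $v^{(1)},v^{(2)},\dots$ of $v$ form a reversible chain. Its operator $P\phi=\mathbb E[\mathbb E[\phi(v_0)\mid x]\mid v_0]$ is positive semidefinite. Put $\bar g=g-\mathbb Eg$. The spectral theorem gives

$$\mathbb E\Big|\frac1T\sum_{k=1}^T\bar g(v^{(k)})\Big|^2\le\frac2T\sum_{k\ge0}\langle\bar g,P^k\bar g\rangle=\frac2T\sup_\phi\frac{\langle\bar g,\phi\rangle^2}{\mathcal E(\phi)}.\tag{10}$$

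Here $\phi$ is vector-valued and $\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle$.

Let $\psi(x)=\mathbb E[\phi(v_0)\mid x]$, so that $\mathcal E(\phi)=\mathbb E|\phi(v_0)-\psi(x)|^2$. Given $x$, we have $v_0=(1-\eta)x+\sqrt{\eta(1-\eta)}\,z$ with $z\sim\gamma$. Hence $\nabla\psi=\sqrt{(1-\eta)/\eta}\,\mathbb E[\phi(v_0)z^\top\mid x]$. Bessel's inequality yields

$$\mathbb E\|\nabla\psi\|_{\mathrm{HS}}^2\le\mathcal E(\phi)/\eta.$$

Now $\bar g=\sum_{j<j_*}(g_j-g_{j+1})$, and each summand has mean zero given $v_{j+1}$. Therefore

$$\langle\bar g,\phi\rangle=\mathbb E\langle\bar g,\phi-\psi\rangle+\sum_{j<j_*}\mathbb E\big\langle g_j-g_{j+1},\ \psi-\mathbb E[\psi\mid v_{j+1}]\big\rangle.$$

Given $v_{j+1}$, the law of $x$ satisfies (F3) with variance $\sigma_{j+1}^2$. Combining this with Eq. (8),

$$|\langle\bar g,\phi\rangle|\le\Big(\sigma_0\|g_0\|_{L^2}+\sum_{j<j_*}\sigma_{j+1}\|g_j\|_{L^2}\Big)\sqrt{\frac{\mathcal E(\phi)}\eta}\le CL\sqrt{\frac{\ell\,\mathcal E(\phi)}\eta}.$$

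So the right side of Eq. (10) is at most $\mathrm{poly}(L)/(T\eta)$.

The errors $\hat u_k/\sqrt\eta-g(v^{(k)})$ are martingale differences, and their average satisfies the same bound. Take $T=\mathrm{poly}(L)/(\eta\zeta^3)$. Eq. (9) and Chebyshev's inequality prove the centroid claim. Each step costs $\mathrm{poly}(L)$ queries, and $1/\eta\le2L^4/(\epsilon\zeta^2)$, as required.

### C.5 Gaussian Measure

Let $s_0=1$ and $s_j=1+\eta(1+1/L)^{j-1}$, stopping when $s_j\ge e^{7L}$. There are $O(L^2)$ terms, and the last set $K_{s_j}$ has negligible complement.

Every ratio $\gamma(K_{s_j})/\gamma(K_{s_{j+1}})$ is at least $1/e$. For $j=0$, this follows from Lemma 7. For $j\ge1$, concavity bounds its negative logarithm by $L(s_{j+1}-s_j)/(s_j-1)=1$.

Each $K_{s_j}$ contains $K$, so Section C.2 applies to it. Estimate every ratio within $c\zeta/L^2$ from polynomially many samples, and multiply the estimates. This completes the proof of Proposition 10. ∎

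### C.6 From Sets to Losses

Translate so that $v=0$. Lemma 6(b) gives $\Lambda_1(0)\le4R$.

If $\epsilon<\epsilon_0:=1/(4\sqrt d)$, Cauchy–Schwarz between the two Gaussian priors gives

$$\Lambda_{1+\epsilon_0}(0)\le2\Lambda_1(0)-\tfrac d2\ln(1-4\epsilon_0^2)\le9R.$$

After enlarging $R$, we may thus assume $\epsilon\ge\epsilon_0$, so that $1/\epsilon\le4D$.

Let $H=CR/\zeta$ and

$$K=\{(x,t):f(x)\le H(t-H)\}.$$

One query to $f$ implements a separation oracle for $K$. The event $f\le2R$ has probability at least $e^{-R}-e^{-2R}$ under $\mathcal N(0,(1+\epsilon)^2I)$. Hence $\gamma(K/(1+\epsilon))\ge e^{-CH^2}$, and Proposition 10 applies.

The normal hazard rate at $t>0$ lies in $[t,t+1/t]$. Consequently,

$$\bar\Phi(H+f/H)=\bar\Phi(H)e^{-f-q},\qquad0\le q\le(f^2+f)/H^2.$$

Let $\pi$ be the Gibbs posterior. Since $\pi(f>4R+t)\le e^{-t}$, we have $\mathbb E_\pi q\le\zeta^2/100$ when the constant in $H$ is large enough.

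The $x$-marginal of $\gamma_K$ is proportional to $e^{-q}\pi$, so it is within $\mathbb E_\pi q$ of $\pi$ in total variation. By (F3), the two means differ by at most

$$\frac{|\mathrm{Cov}_\pi(x,e^{-q})|}{\mathbb E_\pi e^{-q}}\le\frac{\sqrt{\mathbb E_\pi q}}{1-\mathbb E_\pi q}\le\zeta/4.$$

Finally, $\gamma(K)=\bar\Phi(H)e^{-\Lambda_1(0)}\mathbb E_\pi e^{-q}$. Proposition 10 with accuracy $\zeta/2$, together with Lemma 6(a), proves Theorem 2. ∎

## D Proofs of Theorem 3 and Corollary 4

By Lemma 6(b), $J_1$ is convex and $J_1\le(1+\epsilon)^2J_{1+\epsilon}$. The minimizers of both functions therefore lie in the ball of radius $B=\sqrt{8R/\lambda}$ about zero.

By Lemma 6(a), $\sqrt{2\Lambda_{1+\epsilon}}$ is 1-Lipschitz, so

$$\Lambda_{1+\epsilon}(v)\le2\Lambda_{1+\epsilon}(v')+|v-v'|^2.$$

Fix $\nu$ in the ball. Draw a uniform task $i$ and $v\sim\mathcal N(\nu,\tau^2I)$, and put $Y=\Lambda_{1+\epsilon}(v;f_i)$. Comparison with the minimizer of $J_{1+\epsilon}$ gives $\mathbb EY\le R_1:=2R+4B^2$. Also, $|\nabla\Lambda_1(v;f_i)|^2\le8Y$.

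Run Theorem 2(2) with parameters $R_2$ and $\zeta'$, and project its output onto the ball of radius $\sqrt{8R_2}$. Splitting according to whether $Y\le R_2$, its expected error is at most

$$\zeta'+2\zeta'\sqrt{8R_2}+2\mathbb E\big[\sqrt{8Y}\mathbf 1_{Y>R_2}\big]\le\zeta'(1+6\sqrt{R_2})+6R_1/\sqrt{R_2}.$$

Polynomial choices of $R_2$ and $1/\zeta'$ make this at most $\zeta/(4B)$.

Adding $\lambda\nu$ gives a stochastic gradient of $J_1$ with at most this bias and with norm at most $G=\sqrt{8R_2}+\lambda B$. Run $T$ steps of projected gradient descent with step size $2B/(G\sqrt T)$. The usual telescoping of squared distances bounds the expected suboptimality of the averaged iterate by $2BG/\sqrt T+\zeta/2$. Taking $T=\lceil(4BG/\zeta)^2\rceil$ proves Theorem 3.

For Corollary 4, rescale so that $\sigma'=1$ and use $J_1\le(1+\epsilon)^2J_{1+\epsilon}$. ∎

## E Proof of Theorem 5

Let $k=\lfloor D^2\rfloor$, so that $k\le d$ and $\epsilon^2k\le1$. Our loss depends only on the first $k$ coordinates. Asymptotic notation refers to $k\to\infty$, uniformly in $\tau$ and $\epsilon$.

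Put $t=k^{1/4}$ and $M=\lceil e^{t^2/2}\rceil$. The maximum of $M$ independent standard normals has mean $e_M=(1+o(1))t$ and variance $O(t^{-2})$ [Chatterjee, 2014].

Draw $u$ uniformly from the unit sphere of $\mathbb R^k$, and then draw $a_1,\dots,a_M\sim\mathcal N(u,t^{-2}I)$ independently. For a constant $H$ chosen below, define

$$f(x)=\Big(\max_i\langle a_i,x\rangle-b+H\Big)_+,\qquad b=\sqrt{1+\tau^2}\,t\,e_M,\qquad\lambda=H^{-2}.$$

**Moving along $u$ improves the prior.** Fix $u$. Let $|\nu|\le H$, $\sigma\in[1,1+\epsilon]$ and $x\sim\mathcal N(\nu,(\sigma^2+\tau^2)I_k)$. For $k\ge H^4$,

$$\mathbb E\big(|x|-\sqrt{(1+\tau^2)k}\big)^2\le C.$$

Given $x$, the variable $\max_i\langle a_i-u,x\rangle$ is $|x|/t$ times a maximum of $M$ independent standard normals. Therefore

$$f(x)=(H+\langle u,\nu\rangle+Y)_+,\qquad\mathbb EY^2\le C_1^2,$$

where $C_1$ does not depend on $H$. By Jensen's and Markov's inequalities, with probability at least $0.97$ over the $a_i$,

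$$J_{1+\epsilon}(0)\le100(H+C_1),\qquad J_1(-Hu)\le100C_1+\tfrac12,$$

$$J_1(0)\ge-\ln\big(100(e^{-H/2}+4C_1^2/H^2)\big).$$

Fix $H$ large enough that these imply $J_1(0)\ge J_1(-Hu)+2$. Convexity and Lemma 6 then give $2/H\le|\nabla J_1(0)|\le C$.

**The gradient is nearly parallel to $u$.** Let $v\sim\mathcal N(0,\tau^2I_k)$, and put

$$Z(v)=\mathbb E_ze^{-f(v+z)},\qquad V(v)=\mathbb E_z[ze^{-f(v+z)}].$$

Then $\nabla J_1(0)=-\mathbb E_v[V/Z]$. Write $\bar Z,\bar V$ for the expectations over the $a_i$, with $u$ and $v$ fixed.

Let $p=\gamma\{z:\langle a_1,v+z\rangle>b-H\}$. Deleting $a_1$ changes the integrands only on this set. By Hölder's inequality in each unit direction, it changes $(Z,V)$ by at most $Cp^{3/4}$ in norm. The Efron–Stein inequality gives

$$\mathbb E|(Z,V)-(\bar Z,\bar V)|^2\le CM\,\mathbb Ep^{3/2}\le CM\sqrt{\mathbb Ep\;\mathbb Ep^2}.\tag{11}$$

We have $|a_1|\le(1+k^{-1/8})t+1$ except with probability $e^{-t^3/2}$. Gaussian tails therefore give $\mathbb Ep\le e^{-(1/2-o(1))t^2}$. For independent $z,z'$, they also give

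$$\mathbb Ep^2\le\mathbb P\big(\langle a_1,v+(z+z')/2\rangle>b-H\big)\le e^{-(2/3-o(1))t^2},$$

because $(1+\tau^2)/(1/2+\tau^2)\ge4/3$. Thus the right side of Eq. (11) is at most $e^{-(1/12-o(1))t^2}$.

Both $\mathbb E\ln(1/Z)$ and $\mathbb E\ln(1/\bar Z)$ are at most $H+C_1$. So the denominators are bounded away from zero in probability. By Lemma 6(a), the ratios $V/Z$ and $\bar V/\bar Z$ are bounded in $L^2$. Hence $\mathbb E|V/Z-\bar V/\bar Z|\to0$.

The vector $\mathbb E_v[\bar V/\bar Z]$ is invariant under all orthogonal maps fixing $u$, so it is a multiple of $u$. Consequently, $\nabla J_1(0)$ is within $o(1)$ of the line $\mathbb Ru$, with probability $1-o(1)$.

Call an instance *good* if this property and the three bounds on $J$ all hold. Good instances have probability at least $0.9$.

On a good instance, $J_1(\hat\nu)\le\min J_1+1$ implies $|\hat\nu|\le C$ and, by convexity, $\langle\nabla J_1(0),\hat\nu\rangle\le-1$. So, for an absolute $c_0>0$,

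$$|\langle u,\hat\nu\rangle|>c_0|\hat\nu|.\tag{12}$$

For $\tau=0$, every vector within $1/H$ of $\nabla\Lambda_1(0)$ also satisfies Eq. (12), after decreasing $c_0$.

**Few queries cannot find $u$.** Fix the randomness of an algorithm that makes $q$ queries. The oracle answers each query using one of the $M+1$ affine pieces of $f$.

For each sequence $\iota\in\{0,\dots,M\}^q$, let $\hat\nu_\iota$ be the output when query $j$ is answered using piece $\iota_j$. Set it to zero if the algorithm is undefined on these answers. The actual output is one of these vectors, and each of them depends on at most $q$ of the $a_i$.

If those $a_i$ had mean zero, $\hat\nu_\iota$ would be independent of $u$. It would then satisfy Eq. (12) with probability at most $2e^{-c_0^2k/2}$. The likelihood ratio that restores their mean $u$ has second moment at most $e^{qt^2}$. By Cauchy–Schwarz and a union bound, the actual output satisfies Eq. (12) with probability at most

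$$(M+1)^q\sqrt2\,e^{qt^2/2-c_0^2k/4}\le\sqrt2\,e^{3q\sqrt k/2-c_0^2k/4}.$$

This tends to zero for $q\le c_0^2\sqrt k/12$. Averaging over the algorithm's randomness and over good instances proves both claims. ∎
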